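\documentclass[fleqn,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Margin-Based Generalization\\ Lower Bounds for Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of boosting on unseen data is commonly explained by the margins it attains on the training data. Gr{\o}nlund, Kamma, Larsen, Mathiasen and Nelson (2019) proved two lower bounds on the error that such an explanation must allow: one for every learning algorithm, and a stronger one for the worst voting classifier with good margins. We give a short, self-contained proof of both, over their full range of parameters. Our large-margin classifiers are plain averages of random hypotheses, and a single two-point comparison gives both terms of the first bound. The only tail bounds we use are those of Chebyshev and Hoeffding. The proof remains valid when a tied vote is not counted as an error.
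\end{abstract}

\section{Introduction}
A boosting algorithm such as AdaBoost~\cite{FS97} predicts by a weighted vote among simple classifiers. Formally, let $\Hs$ be a finite \emph{hypothesis set} of functions $\Xs\to\{-1,1\}$. A \emph{voting classifier} is an element $f$ of the convex hull $C(\Hs)$, and its \emph{margin} on an example $(x,y)\in\Xs\times\{-1,1\}$ is $yf(x)$. For a distribution $\D$ over examples and a sample $S\sim\D^m$, write
\[
L_\D(f)=\Pr_{(x,y)\sim\D}[yf(x)<0],\qquad L_S^\theta(f)=\Pr_{(x,y)\sim S}[yf(x)<\theta],
\]
where the second probability refers to a uniformly chosen entry of $S$.

Schapire, Freund, Bartlett and Lee~\cite{SFBL98} discovered that $L_\D(f)$ can be bounded in terms of $L_S^\theta(f)$, however many hypotheses take part in the vote. Their bound was sharpened by Breiman~\cite{Bre99} and by Gao and Zhou~\cite{GZ13}. According to the \emph{$k$th margin bound} of the latter, with high probability all $f\in C(\Hs)$ and $\theta\in(0,1]$ satisfy
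\[
L_\D(f)\le L_S^\theta(f)+O\left(\frac{\ln|\Hs|\ln m}{m\theta^2}+\sqrt{L_S^\theta(f)\cdot\frac{\ln|\Hs|\ln m}{m\theta^2}}\right).
\]

Gr{\o}nlund, Kamma, Larsen, Mathiasen and Nelson~\cite{GKLMN19} showed that this is close to optimal. They obtain large margins by running a variant of AdaBoost on batches of random hypotheses, analyze it with Montgomery-Smith's anti-concentration inequality~\cite{MS90}, and fix the hypotheses by Yao's principle. They then combine a noise-free lower bound~\cite{EHKV89} with a noisy one~\cite[Lemma~5.1]{AB09}. For their second theorem they carry out the combination again, adding a tail bound for sums of geometric variables~\cite{Jan18}. The purpose of this paper is to reach the same conclusions by a more direct route.

\subsection{Our Results}
We prove the two main theorems of~\cite{GKLMN19}. In the first, $f_{\A,S}$ is the voting classifier that a possibly randomized algorithm $\A$ returns on input $S$.

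\begin{theorem}[\cite{GKLMN19}]\label{th:alg}
Let $N$ be a sufficiently large integer, $\theta\in(1/N,1/40)$ and $\tau\in[0,49/100]$. Some hypothesis set $\Hs$ on a set $\Xs$, with $\ln|\Hs|=\Theta(\ln N)$, has the following property. Given any $m=\Omega(\theta^{-2}\ln|\Hs|)$ and any algorithm $\A$, one can choose a distribution $\D$ and $f\in C(\Hs)$ so that, with probability at least $1/100$ over $S\sim\D^m$ and the randomness of $\A$,
\begin{enumerate}
\item $L_S^\theta(f)\le\tau$; and
\item $L_\D(f_{\A,S})\ge\tau+\Omega\left(\frac{\ln|\Hs|}{m\theta^2}+\sqrt{\tau\cdot\frac{\ln|\Hs|}{m\theta^2}}\right)$.
\end{enumerate}
\end{theorem}

The second theorem gains a factor $\ln m$ by letting an adversary choose the classifier.

\begin{theorem}[\cite{GKLMN19}]\label{th:ex}
Let $N,\theta,\tau$ be as above, and let $(\theta^{-2}\ln N)^{1+\Omega(1)}\le m\le 2^{N^{O(1)}}$. One can choose $\Xs$, $\Hs$ and $\D$, with $\ln|\Hs|=\Theta(\ln N)$, so that with probability at least $1/100$ over $S\sim\D^m$ some $f_S\in C(\Hs)$ satisfies
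\begin{enumerate}
\item $L_S^\theta(f_S)\le\tau$; and
\item $L_\D(f_S)\ge\tau+\Omega\left(\frac{\ln|\Hs|\ln m}{m\theta^2}+\sqrt{\tau\cdot\frac{\ln|\Hs|}{m\theta^2}}\right)$.
\end{enumerate}
\end{theorem}

As in~\cite{GKLMN19}, the condition on $m$ in Theorem~\ref{th:alg} hides a sufficiently large universal constant. In Theorem~\ref{th:ex} the two exponents in the range of $m$ are arbitrary fixed constants, on which the other constants may depend.

Note that $L_\D$ charges nothing when $f(x)=0$. The argument in~\cite{GKLMN19} treats $f(x)$ as non-zero (see Claim~4 there). This is harmless if ties are broken or counted as errors, but it matters for Theorem~\ref{th:alg} as stated: whenever $0\in C(\Hs)$, an algorithm can return $0$ and incur no error. We prove the statement with the strict inequality, which implies it under the other conventions.

\subsection{Related Work}
The closest work is of course~\cite{GKLMN19}. From it we keep the plan of realizing arbitrary labels on $\Theta(\theta^{-2}\ln N)$ points using random hypotheses and one extra fixed hypothesis. We also keep the idea of gaining $\ln m$ by erring on unsampled points. Building on that paper, Gr{\o}nlund, Kamma and Larsen~\cite{GKL20} added a factor $\ln(1/\tau)$ under the square root in Theorem~\ref{th:ex}, and Larsen and Schalburg~\cite{LS25} proved a matching upper bound. We do not reprove these later results.

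The AdaBoost-based construction of~\cite{GKLMN19} is still in use. Da Cunha, Larsen and Zou~\cite{CLZ26} quote it and take a union bound over labelings, removing a factor $\ln(1/\theta)$ lost in a construction of Alon, Gonen, Hazan and Moran~\cite{AGHM23}. In convex geometry it has long been known that the symmetric convex hull of random sign vectors contains a large cube~\cite{GH02,LPRT05,MPR05}, which is essentially the case $u=d$ of our Claim~\ref{c:average}. What we offer for that claim is thus a simpler proof. Its last step, sampling followed by a union bound, is a standard way to shrink the support of a distribution, see e.g.~\cite{New91}.

The rates $d/m$ and $\sqrt{\tau d/m}$ for classes that shatter $d$ points are classical~\cite{EHKV89,DGL96}. We derive them by Assouad's method~\cite{Ass83}, whose use in classification is also standard, see e.g.~\cite{MN06}. We include the few lines of it that we need.

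\section{Proof Overview}\label{sec:overview}
Throughout the paper $N$ is sufficiently large, $\theta\in(1/N,1/40)$, and
\[
k=\lfloor\log_2N\rfloor,\qquad r=\left\lfloor\frac{1}{100\theta^2}\right\rfloor\ge16,\qquad d=k(2r+1).
\]
Then $d=\Theta(\theta^{-2}\ln N)$ and $33k\le d\le\theta^{-2}\ln N$. In particular, we may assume that $d$ exceeds any given constant.

\paragraph{One Family of Distributions.}
The second point of Theorem~\ref{th:alg} says that the \emph{square root} of the error is at least $\sqrt\tau+\Omega(\sqrt{d/m})$. We hide $d$ bits in the distribution, each deciding which of two conflicting examples is the heavier. If the square roots of the two masses differ by $1/(4\sqrt m)$, then $m$ samples do not reveal the bit reliably. This holds even when the lighter mass is zero, so the noise-free and noisy regimes need no separate treatment.

\paragraph{Large Margins by Averaging.}
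Split $d$ labeled points into $k$ blocks of size $2r+1$. With probability $2^{-k}\ge1/N$, a random hypothesis is right on a majority of every block. Given this event, its expected margin on each of the points is at least $5\theta$. So among $N^{O(1)}$ random hypotheses, we simply average those for which the event occurs. To deal with ties, we make two copies of each point and force every reasonable classifier to take different values on them. The outcome is the following lemma.

\begin{lemma}\label{l:hyp}
For every integer $u\ge d$ there are a finite set $\Xs$, made up of $2u$ points $\xi_1^\pm,\dots,\xi_u^\pm$ and a further set $Z$, and a hypothesis set $\Hs$ on $\Xs$ with $N\le|\Hs|\le N^{11}\ln u$, such that the following hold.
\begin{enumerate}
\item[(a)] For every $T\subseteq[u]$ of size $d$ and every $\ell\in\{-1,1\}^T$, some $f\in C(\Hs)$ satisfies
\[
\ell_if(\xi_i^\pm)\ge\theta\ \text{ for } i\in T,\qquad f(\xi_i^-)\ge\theta\ \text{ for } i\notin T,\qquad f\ge\theta\ \text{ on } Z.
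\]
\item[(b)] There is a point $z^*\in Z$ at which all hypotheses equal $1$.
\item[(c)] Every $f\in C(\Hs)$ satisfies $f(\xi_i^+)<f(\xi_i^-)$ for all $i$, or is negative on at least a fifth of $Z$.
\end{enumerate}
\end{lemma}

\paragraph{The Existential Bound.}
It suffices to obtain the larger of the two terms in Theorem~\ref{th:ex}. The square-root term is Theorem~\ref{th:alg} for the algorithm that minimizes $L_S^\theta$. For the other term, a variance bound shows that the sample misses $d$ points of mass $\Theta(\ln(m/d)/m)$ each, and part (a) lets us err on them.

\section{The Generalization Lower Bounds}
Here we derive both theorems from Lemma~\ref{l:hyp}, which is proved in Section~\ref{sec:hyp}. In both proofs $m\ge100d$, and we put
\[
\eps=\sqrt{d/m}\le\tfrac1{10},\qquad t=\max\left\{0,\ \sqrt\tau-5/\sqrt m\right\}\le\tfrac7{10}.
\]
The value of $t$ is chosen to secure the first point of each theorem.

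\begin{claim}\label{c:slack}
Fix a set of examples of mass $t^2$ under $\D$. With probability at least $99/100$, at most a $\tau$ fraction of $S\sim\D^m$ lies in this set.
\end{claim}
\begin{proof}
This is clear if $t=0$. Otherwise, the fraction has mean $t^2$ and standard deviation at most $t/\sqrt m$, while $\tau-t^2=(\sqrt\tau-t)(\sqrt\tau+t)\ge10t/\sqrt m$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Proof of the Algorithmic Lower Bound}\label{sec:alg}
Take $\Xs$ and $\Hs$ from Lemma~\ref{l:hyp} with $u=d$. They depend only on $N$ and $\theta$. We have $\ln|\Hs|=\Theta(\ln N)$ and $d=\Theta(\theta^{-2}\ln|\Hs|)$, so the assumption on $m$ gives $m\ge100d$. Let
\[
e_i^+=(\xi_i^+,1),\qquad e_i^-=(\xi_i^-,-1),\qquad p=\Big(\frac t4\Big)^2,\qquad q=\Big(\frac{t+\eps}4\Big)^2\le0.04.
\]
For $\ell\in\{-1,1\}^d$, the distribution $\D_\ell$ assigns
\begin{itemize}
\item mass $q/d$ to $e_i^{\ell_i}$ and mass $p/d$ to $e_i^{-\ell_i}$, for each $i\in[d]$;
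\item mass $t^2-p$ to $(z^*,-1)$; and
\item the remaining mass $1-t^2-q\ge0.47$ uniformly to $Z\times\{1\}$.
\end{itemize}

\begin{lemma}\label{l:hard}
For every algorithm $\A$ there is an $\ell$ such that $L_{\D_\ell}(f_{\A,S})\ge t^2+(q-p)/10$ with probability at least $1/10$ over $S\sim\D_\ell^m$ and the randomness of $\A$.
\end{lemma}

We deduce the theorem first.

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Let $\D=\D_\ell$ with $\ell$ as in Lemma~\ref{l:hard}, and let $f$ be given by Lemma~\ref{l:hyp}(a) for $T=[d]$ and this $\ell$. It has margin at least $\theta$ on every $e_i^{\ell_i}$ and on $Z\times\{1\}$. The other examples have total mass $t^2$. By Claim~\ref{c:slack} and Lemma~\ref{l:hard}, with probability at least $9/100$ we have both $L_S^\theta(f)\le\tau$ and
\begin{equation}\label{eq:alg}
L_\D(f_{\A,S})\ge t^2+\frac{2t\eps+\eps^2}{160}\ge\Big(t+\frac\eps{160}\Big)^2\ge\Big(\sqrt\tau+\frac\eps{200}\Big)^2=\tau+\frac1{100}\sqrt{\frac{\tau d}m}+\frac{d}{200^2m}.
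\end{equation}
The third inequality holds because $t\ge\sqrt\tau-5\eps/\sqrt d$ and $d$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:hard}]
We read $f=f_{\A,S}$ as a guess for $\ell$: let $\hat\ell_i=1$ if $f(\xi_i^+)\ge0$, and $\hat\ell_i=-1$ otherwise. Let $\Delta$ be the fraction of indices with $\hat\ell_i\ne\ell_i$. We first show that
\begin{equation}\label{eq:decode}
L_{\D_\ell}(f)\ge t^2+(q-p)\Delta.
\end{equation}
The example $(z^*,-1)$ contributes $t^2-p$ to the error. If $f$ is negative on a fifth of $Z$, this contributes at least another $0.47/5>q$, and \eqref{eq:decode} follows. Otherwise $f(\xi_i^+)<f(\xi_i^-)$ for all $i$ by Lemma~\ref{l:hyp}(c), so $f$ has negative margin on each $e_i^{-\hat\ell_i}$. These $d$ examples have total mass $p+(q-p)\Delta$, and \eqref{eq:decode} follows again.

Next, let $\ell$ and $\ell'$ differ only in coordinate $i$, and write $P=\D_\ell^m$ and $P'=\D_{\ell'}^m$. The two underlying distributions differ by swapping the masses $p/d$ and $q/d$. Hence
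\[
\sum_S\sqrt{P(S)P'(S)}=\Big(\sum_e\sqrt{\D_\ell(e)\D_{\ell'}(e)}\Big)^m=\Big(1-\frac{(\sqrt q-\sqrt p)^2}{d}\Big)^m=\Big(1-\frac1{16m}\Big)^m\ge\frac{15}{16}.
\]
Any guess $\hat\ell_i$ is wrong for one of $\ell$ and $\ell'$, and given $S$ its distribution is the same in both cases. Therefore
\[
\Pr_P[\hat\ell_i\ne\ell_i]+\Pr_{P'}[\hat\ell_i\ne\ell'_i]\ge\sum_S\min\{P(S),P'(S)\}\ge\frac12\Big(\sum_S\sqrt{P(S)P'(S)}\Big)^2\ge\frac25.
\]
The middle step is Cauchy--Schwarz, using $PP'\le\min\{P,P'\}\cdot(P+P')$. Averaging over all $\ell$ and $i$, we find an $\ell$ with $\E[\Delta]\ge1/5$. Since $\Delta\le1$, this gives $\Pr[\Delta\ge1/10]\ge1/10$, and \eqref{eq:decode} completes the proof.
\end{proof}

\begin{remark}
The bound also holds, for $m\ge400d$, if $\A$ returns an arbitrary function $\Xs\to\{-1,1\}$ in place of a voting classifier. Use $e_i^\pm=(\xi_i^+,\pm1)$, $p=t^2$ and $q=(t+\eps/4)^2$, so that $p+q\le1$, and define $\D_\ell$ as before. Such a function errs on $e_i^{-\hat\ell_i}$ for every $i$, so \eqref{eq:decode} is immediate. The rest is unchanged, as $\sqrt q-\sqrt p$ is the same and $q-p$ is no smaller.
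\end{remark}

\subsection{Proof of the Existential Lower Bound}
\begin{proof}[Proof of Theorem~\ref{th:ex}]
Since $d\le\theta^{-2}\ln N$, we have $m\ge d^{1+\Omega(1)}$. Thus $m\ge100d$ and $\ln(m/d)=\Omega(\ln m)$. It therefore suffices to obtain error at least $\tau+\max\{A,B\}/100$, where
\[
A=\frac{d\ln(m/d)}{4m},\qquad B=\sqrt{\frac{\tau d}m}.
\]

If $B\ge A$, apply Section~\ref{sec:alg} to an algorithm that returns a minimizer $f_S$ of $L_S^\theta$ over $C(\Hs)$. With probability at least $9/100$ we get $L_S^\theta(f_S)\le L_S^\theta(f)\le\tau$ and, by \eqref{eq:alg}, $L_\D(f_S)\ge\tau+B/100$.

If $A>B$, take $\Xs$ and $\Hs$ from Lemma~\ref{l:hyp} with $u=\lceil2d/\eps\rceil\le3\eps m$. As $m\le2^{N^{O(1)}}$, we have $\ln|\Hs|=\Theta(\ln N)$. Let $\D$ assign mass $w=A/d=\ln(1/\eps)/(2m)$ to each $(\xi_i^-,1)$, mass $t^2$ to $(z^*,-1)$, and the rest to $(z^*,1)$. This is possible because $t^2<1/2$ and $uw\le\frac32\eps\ln(1/\eps)<1/2$.

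Let $U$ count the points $\xi_i^-$ that are absent from $S$. Each is absent with probability $(1-w)^m\ge e^{-2wm}=\eps$, so $\E[U]\ge2d$. Any two are both absent with probability $(1-2w)^m\le(1-w)^{2m}$, so $\operatorname{Var}[U]\le\E[U]$. Chebyshev's inequality gives $\Pr[U<d]\le4/\E[U]\le2/d$. Together with Claim~\ref{c:slack}, this shows that with probability at least $9/10$ we have $U\ge d$ and $(z^*,-1)$ makes up at most a $\tau$ fraction of $S$.

For such a sample, let $T$ index $d$ absent points, and let $f_S$ be given by Lemma~\ref{l:hyp}(a) with $\ell\equiv-1$. It has margin at least $\theta$ on every sampled example other than $(z^*,-1)$, so $L_S^\theta(f_S)\le\tau$. It has negative margin on $(z^*,-1)$ and on $(\xi_i^-,1)$ for $i\in T$. Since $\tau-t^2\le10\sqrt{\tau/m}=10B/\sqrt d\le A/2$, we conclude that
\[
L_\D(f_S)\ge t^2+dw=t^2+A\ge\tau+A/2.\qedhere
\]
\end{proof}

\section{Construction of a Small Hypothesis Set}\label{sec:hyp}
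It remains to prove Lemma~\ref{l:hyp}. We use Hoeffding's inequality~\cite{Hoe63} in the following form: if $Y_1,\dots,Y_n$ are i.i.d., lie in an interval of length $2$, and have mean at least $\mu>0$, then $\Pr[\sum_jY_j\le0]\le e^{-n\mu^2/2}$.

\begin{claim}\label{c:average}
For every $u\ge d$ there is a set $\Gs$ of at most $n=\lceil N^7\ln u\rceil$ functions $[u]\to\{-1,1\}$ with the following property. For every $T\subseteq[u]$ of size $d$ and every $\ell\in\{-1,1\}^T$, some $\bar g\in C(\Gs)$ satisfies $\ell_i\bar g(i)\ge4\theta$ for $i\in T$ and $\bar g(i)\ge-\theta$ for $i\notin T$.
\end{claim}
\begin{proof}
Fix $T$ and $\ell$. Put $b_i=4\theta$ for $i\in T$, and put $\ell_i=1$ and $b_i=-\theta$ for $i\notin T$, so that the goal is $\ell_i\bar g(i)\ge b_i$ for all $i$. Split $T$ into $k$ blocks of size $2r+1$, and call $g:[u]\to\{-1,1\}$ \emph{good} if it agrees with $\ell$ on a majority of each block. A uniformly random $g$ is good with probability $2^{-k}\ge1/N$. Moreover,
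\begin{equation}\label{eq:bias}
\E[\ell_ig(i)\mid g\text{ is good}]\ge b_i+\theta\qquad\text{for all } i\in[u].
\end{equation}
Indeed, for $i\notin T$ both sides are $0$. For $i\in T$, only the block containing $i$ matters. Its other $2r$ positions split evenly between agreement and disagreement with probability
\[
\rho=\binom{2r}r4^{-r}=\frac12\prod_{j=2}^r\frac{2j-1}{2j}\ge\frac12\prod_{j=2}^r\sqrt{\frac{j-1}j}=\frac1{2\sqrt r}\ge5\theta.
\]
Given $\ell_ig(i)=\pm1$, a majority of the block thus agrees with $\ell$ with probability $(1\pm\rho)/2$. By Bayes' rule, the left side of \eqref{eq:bias} equals $\rho$.

Now draw $g_1,\dots,g_n$ independently and uniformly. For fixed $i$, the variables
\[
Y_j=\mathbf 1[g_j\text{ is good}]\cdot(\ell_ig_j(i)-b_i)
\]
lie in $[-1-b_i,1-b_i]$ and have mean at least $\theta/N\ge N^{-2}$. So $\Pr[\sum_jY_j\le0]\le e^{-n/(2N^4)}\le u^{-N^3/2}$. There are at most $(2u)^du\le u^{3d}$ triples $(T,\ell,i)$, and $3d\le3N^2\ln N<N^3/2$. Hence some choice of $g_1,\dots,g_n$ makes all these sums positive. Let $\Gs$ consist of these functions. For each $T$ and $\ell$, positivity says that some $g_j$ is good and that the average $\bar g$ of the good $g_j$ satisfies $\ell_i\bar g(i)>b_i$ for all $i$.
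\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:hyp}]
Let $K=N^3$, and let $Z$ be the set of $z\in\{-1,1\}^K$ whose average entry $\bar z$ is at least $-\theta$. With $\Gs$ from Claim~\ref{c:average}, let $\Hs$ consist of a hypothesis $h_0$ and hypotheses $h_{g,j}$ for $g\in\Gs$ and $j\in[K]$, defined by
\[
h_{g,j}(\xi_i^\pm)=g(i),\qquad h_{g,j}(z)=z_j,\qquad h_0(\xi_i^\pm)=\mp1,\qquad h_0(z)=1.
\]
The $K$ coordinates are distinct functions on $Z$, so $N\le K\le|\Hs|\le nK+1\le N^{11}\ln u$. Part (b) holds with $z^*=(1,\dots,1)$.

For (a), take $\bar g=\sum_g\alpha_gg$ from Claim~\ref{c:average}. Let $f$ give weight $2\theta$ to $h_0$ and weight $(1-2\theta)\alpha_g/K$ to $h_{g,j}$. Then
\[
f(\xi_i^\pm)=(1-2\theta)\bar g(i)\mp2\theta,\qquad f(z)=(1-2\theta)\bar z+2\theta.
\]
For $i\in T$ this gives $\ell_if(\xi_i^\pm)\ge(1-2\theta)4\theta-2\theta\ge\theta$. On $Z$, and at $\xi_i^-$ for $i\notin T$, it gives $f\ge-\theta+2\theta=\theta$.

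For (c), write $f$ as a convex combination of hypotheses. If $h_0$ has positive weight, then $f(\xi_i^+)<f(\xi_i^-)$ for all $i$. Otherwise $f$ agrees on $Z$ with a linear form $\sum_ja_jz_j$ in which some $a_j>0$. This form cannot vanish at two points that differ only in coordinate $j$, so it is non-zero on at least half of $\{-1,1\}^K$. Being odd, it is negative on at least a quarter. By Chebyshev's inequality, $Z$ omits at most a fraction $1/(K\theta^2)\le1/N\le1/20$ of $\{-1,1\}^K$. Hence $f$ is negative on at least $2^K/5\ge|Z|/5$ points of $Z$.
\end{proof}

\section{Conclusions}
The lower bounds of~\cite{GKLMN19} follow from three elementary facts. Winning a majority vote biases each of its $2r+1$ votes by $\Omega(1/\sqrt r)$. Two masses whose square roots differ by a small multiple of $1/\sqrt m$ are hard to tell apart from $m$ samples. And a sample misses many light points. Our large-margin classifiers are explicit once $\Gs$ is given, but $\Gs$ itself is random, and we made no attempt to optimize the constants or the exponent of $N$ in $|\Hs|$. A natural next step is to look for an equally short proof of the sharper existential bound of~\cite{GKL20}.

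\begin{thebibliography}{GKLMN19}
\bibitem[AB09]{AB09} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 2009.

\bibitem[AGHM23]{AGHM23} N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran. Boosting simple learners. \emph{TheoretiCS}, 2, 2023.

\bibitem[Ass83]{Ass83} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296, 1983.

\bibitem[Bre99]{Bre99} L.~Breiman. Prediction games and arcing algorithms. \emph{Neural Computation}, 11(7), 1999.

\bibitem[CLZ26]{CLZ26} A.~da Cunha, K.~G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

\bibitem[DGL96]{DGL96} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[EHKV89]{EHKV89} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3), 1989.

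\bibitem[FS97]{FS97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1), 1997.

\bibitem[GH02]{GH02} A.~Giannopoulos and M.~Hartzoulaki. Random spaces generated by vertices of the cube. \emph{Discrete Comput. Geom.}, 28, 2002.

\bibitem[GKL20]{GKL20} A.~Gr{\o}nlund, L.~Kamma, and K.~G. Larsen. Margins are insufficient for explaining gradient boosting. In \emph{NeurIPS}, 2020. arXiv:2011.04998.

\bibitem[GKLMN19]{GKLMN19} A.~Gr{\o}nlund, L.~Kamma, K.~G. Larsen, A.~Mathiasen, and J.~Nelson. Margin-based generalization lower bounds for boosted classifiers. In \emph{NeurIPS}, 2019. arXiv:1909.12518.

\bibitem[GZ13]{GZ13} W.~Gao and Z.-H. Zhou. On the doubt about margin explanation of boosting. \emph{Artificial Intelligence}, 203, 2013.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

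\bibitem[Jan18]{Jan18} S.~Janson. Tail bounds for sums of geometric and exponential variables. \emph{Statist. Probab. Lett.}, 135, 2018.

\bibitem[LPRT05]{LPRT05} A.~E. Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.}, 195, 2005.

\bibitem[LS25]{LS25} K.~G. Larsen and N.~Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

\bibitem[MN06]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34(5), 2006.

\bibitem[MPR05]{MPR05} S.~Mendelson, A.~Pajor, and M.~Rudelson. The geometry of random $\{-1,1\}$-polytopes. \emph{Discrete Comput. Geom.}, 34(3), 2005.

\bibitem[MS90]{MS90} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109(2), 1990.

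\bibitem[New91]{New91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inform. Process. Lett.}, 39(2), 1991.

\bibitem[SFBL98]{SFBL98} R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Ann. Statist.}, 26(5), 1998.
\end{thebibliography}

\end{document}
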